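# Value Transfer: Second-Order Noise and Tight Error Bounds for Certified Data Value-Weighted Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data value-weighted unlearning (He, Yang and Chang, 2025) removes harmful points fully and valuable points only in part. After $k$ of $n$ points are deleted in batches of $m$, its certificate uses noise of order $k/n$ per coordinate, which is as large as the whole effect of the weighting. We propose *value transfer*: the influence worth keeping is moved onto the retained points, and the result is certified against retraining with the transferred weights.

Under the same assumptions on the loss, and with access to the retained data, one Hessian per round reduces the gradient residual and the noise to $O(k^2/n^2)$, for every valuation and every request sequence. For $k\le n/2$, this becomes $O(m^2/n^2)$ if each weight depends only on its own point. For uniformly random requests and $k\le n/2$, the transferred model is within expected distance $O((\sqrt k+\omega k)/n)$ of the value-weighted model, where $\omega$ measures how far the weights move under deletion. For fixed $\epsilon$ and $\delta<1/2$, no certified mechanism has a better worst-case rate, and certifying against a learner that ignores the weights costs $\Omega(k/n)$ even when $\omega=0$. We bound $\omega$ for KNN-Shapley weights under a margin condition, and for any valuation after averaging over subsamples.

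## 1. Introduction

Privacy law allows users to withdraw their data from trained models. Machine unlearning [2] serves such requests without full retraining, and certified unlearning [3, 4] guarantees that the result is hard to distinguish from a model trained without the withdrawn data.

Deleting useful points can hurt a model. He, Yang and Chang [1] address this with Data Value-Weighted Unlearning (DVWU), a Newton update in which each deleted gradient is scaled by a weight derived from its data value. Their main theorem bounds the gradient residual after $t$ rounds of $m$ deletions by

$$\frac{4\beta C^2m^2t}{\lambda^2(n-tm)^2}+\frac{4Cmt}{n-tm}.\tag{1}$$

Here $C$ bounds the loss gradients, $\beta$ is the Lipschitz constant of the Hessian, and $\lambda$ is the regularization parameter. The certifying noise is proportional to (1), whose last term is of first order in the deleted fraction $p=k/n$, where $k=tm$.

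**Motivation Example:** Take the loss $-zw$ on the real line with $\lambda=1$, so that training returns the sample mean. Half of the points equal $+1$ and are valuable, so their influence is kept. The others equal $-1$ and are removed fully on request.

After $k\le n/2$ random deletions, retraining gives about $0$ and value weighting gives about $p/(2-p)$. For the usual privacy parameters, DVWU then adds noise of standard deviation above $4p$, which hides the difference. Suppose instead that we discard all deleted points and give each retained $-1$ the weight $1-p$. The weighted mean is again $p/(2-p)$, up to a sampling error of order $\sqrt k/n$, and it uses no deleted point.

This leads to the following question:

*How close can a certified model be to the value-weighted model, and how much noise does an efficient update need to get there?*

Our contributions are as follows.

- **A second-order residual.** Under the loss assumptions of [1], we give an update whose residual for the transferred objective is at most half of (1) and is $O(k^2/n^2)$, for all valuations and requests. If each weight depends only on its own point, it is $O(m^2/n^2)$ for all $k\le n/2$ (Theorems 1 and 3).
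- **A square-root parameter gap.** For uniformly random requests and $k\le n/2$, the transferred model is within expected distance $O((\sqrt k+\omega k)/n)$ of the value-weighted model (Theorem 2).
- **Matching lower bounds.** This rate is optimal among certified mechanisms. For stable weights, it cannot be reached by certifying against ordinary retraining (Theorem 4).
- **Stability of data values.** For the KNN-Shapley weights of [1], with a public scale parameter, a margin condition and $k\le n/3$, we prove $\omega=O(p\log(1/p))$. We also bound $\omega$ for any valuation averaged over subsamples (Theorem 5).

**Table 1.** Rates for uniformly random requests, $k\le n/2$, and fixed $C,\beta,\lambda$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. Rows 2 and 4 are worst-case lower bounds.

| Method | Noise scale $\sigma$ | Expected distance of the release to the value-weighted model |
|---|---|---|
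| DVWU with output perturbation [1] | $\Theta(k/n)$ | $\Omega(\sqrt d\,k/n)$ |
| Any method certified for a learner that ignores the weights | any | $\Omega(k/n)$ |
| Value transfer | $O(k^2/n^2)$ | $O((\sqrt k+\omega k)/n+\sqrt d\,\sigma)$ |
| Any certified method | any | $\Omega((\sqrt k+\omega k)/n)$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 present value transfer and its Newton implementation. Section 6 treats optimality and stability, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1. Machine Unlearning

Certified Newton updates go back to Guo et al. [3] and Sekhari et al. [4], whose unweighted step has error $O(k^2/n^2)$. Neel et al. [5] handle long request sequences by gradient descent. More recently, Shang et al. [6] bound the error of sequential Newton steps uniformly over a linear number of deletions in high-dimensional generalized linear models. Kuang and Xia [7] optimize the Gaussian noise for a whole release sequence, and Doikov and Koloskova [8] study the complexity of regularized Newton unlearning. These methods are certified against learners that ignore data values, so the second row of Table 1 applies to them however accurately they optimize.

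Regehr, Kamath and Lowy [9] nearly determine the optimal population risk under adversarial deletions. Our lower bounds use their observation that datasets with a common retained part must have similar outputs, and Theorem 4(a) is a simple instance of it. Fractional deletion weights also appear in [10].

Our solver is built from known ideas: Newton tracking of a moving minimizer [11], damping by the square root of the gradient norm [12], and chord iterations. The objective it tracks, and the optimality of that objective, are to our knowledge new.

### 2.2. Data Value Assessment

Jia et al. [13] give a closed form for nearest-neighbor Shapley values (KNN-SV), which performed best in the experiments of [1]. Wang et al. [14] determine its worst-case sensitivity to one point. We need a relative bound under many random deletions. Distributional Shapley values [15] depend only on the valued point once the reference distribution is fixed. Soloff, Barber and Willett [16] show that bagging stabilizes any bounded algorithm, and Theorem 5(b) applies their principle to weights under $k$ deletions.

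## 3. Problem Setting

### 3.1. Notation and Assumptions

Let $\mathcal D=\{z_1,\dots,z_n\}$. For $w\in\mathbb R^d$, put $L_i(w)=\ell(w,z_i)+\frac\lambda2\|w\|^2$, and let $L(w;S)$ be the average of $L_i(w)$ over $S$. The initial model $w^0$ minimizes $L(\cdot;\mathcal D)$. We assume throughout, as in [1]:

**Assumption 1.** Each $\ell(\cdot,z)$ is convex and twice differentiable, $\|\nabla\ell\|\le C$, and $\nabla^2\ell$ is $\beta$-Lipschitz, with $\beta>0$.

Round $t$ deletes a set $\mathcal M^t$ of $m$ points and leaves $\mathcal D^t$, of size $n_t=n-tm>0$, with $\mathcal D^0=\mathcal D$. We write

$$k=tm,\qquad p=p_t=k/n,\qquad \Lambda=\lambda+\sqrt{2\beta C}.$$

Requests are *uniform* if each $\mathcal M^t$ is a uniformly random $m$-subset of $\mathcal D^{t-1}$. This is the experimental protocol of [1].

For a nonzero vector $c\in\mathbb R^n_{\ge0}$, let $|c|=\sum_ic_i$ and $F_c=\sum_ic_iL_i/|c|$. We denote the minimizer of $F_c$ by $w[c]$.

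### 3.2. Data Value-Weighted Newton Update

A *weighting rule* assigns a weight $v_j(S)\in[0,1]$ to each point $j$ of a dataset $S$, using only $S$ and public information such as a validation set. It is *record-level* if $v_j(S)$ depends only on $z_j$. In [1], a data value $q$ is turned into the weight

$$f_a(q)=\begin{cases}1,&q<0,\\0,&q=0,\\ \min\{1,a/q\},&q>0,\end{cases}$$

where the scale $a\ge0$ is the same in all rounds. We have made the cap at $1$ explicit.

A point $i$ deleted in round $s$ receives a weight $\tilde v_i\in[0,1]$. It is $v_i(\mathcal D)$ under *static* valuation and $v_i(\mathcal D^{s-1})$ under *dynamic* valuation. The *value-weighted model* is

$$w_v^t=\arg\min_w\Big\{\sum_{i\in\mathcal D}L_i(w)-\sum_{i\in\mathcal D\setminus\mathcal D^t}\tilde v_iL_i(w)\Big\}.$$

This is problem (3) of [1], accumulated over rounds and with both terms on the same scale. DVWU approximates it by $\tilde w^0=w^0$ and

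$$\tilde w^t=\tilde w^{t-1}+\frac1{n_t}\big[\nabla^2L(\tilde w^{t-1};\mathcal D^t)\big]^{-1}\sum_{i\in\mathcal M^t}\tilde v_i\nabla L_i(\tilde w^{t-1}).\tag{2}$$

Theorem 1 of [1] bounds $\|\nabla L(\tilde w^t;\mathcal D^t)\|$ by (1). Theorem 2 of [1] bounds the distance to the retrained model by (1) divided by $\lambda$.

### 3.3. Certified Unlearning

**Definition 1** ([1, 3]). A mechanism is *$(\epsilon,\delta)$-certified* for a learner $\mathcal A$ if, for every dataset, request sequence, round $t$ and measurable set $\mathcal T$, its round-$t$ release $W$ satisfies

$$\Pr[W\in\mathcal T]\le e^\epsilon\Pr[\mathcal A(\mathcal D^t)\in\mathcal T]+\delta,$$

and the same holds with $W$ and $\mathcal A(\mathcal D^t)$ exchanged.

As usual for output perturbation, $\mathcal A$ includes the same noise as the release. A symmetric noise vector $b$ satisfies $\mathbb E\|u+b\|\ge\mathbb E\|b\|$ for every fixed $u$, which gives the first row of Table 1.

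## 4. Value Transfer Framework

### 4.1. Value Transfer Strategy

The value-weighted objective gives coefficient $1$ to a retained point and $1-v_i$ to a deleted one. If each point is deleted with probability $p$, its expected coefficient is $1-pv_i$. The retained points form a random sample of $\mathcal D$, so they can estimate this expected objective, as in inverse probability weighting [17]. We therefore define

$$c^t_j=\big(1-p_t\,v_j(\mathcal D^t)\big)\mathbf 1\{j\in\mathcal D^t\},\qquad F^t=F_{c^t},\qquad \hat w^t=w[c^t].\tag{3}$$

The *transferred model* $\hat w^t$ depends only on $\mathcal D^t$ and the public number $n$, since $p_t=1-|\mathcal D^t|/n$. It equals $w^0$ at $t=0$, and it equals ordinary retraining when all weights are equal.

### 4.2. Stability of the Weights

The weights in (3) are computed without the deleted points, so the accuracy of the transfer depends on how much they move.

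**Definition 2.** The weights are *$\omega$-stable* at round $t$ if there is a vector $\bar v\in[0,1]^n$, not depending on the requests, such that under uniform requests

$$\mathbb E\,\frac1k\sum_{i\in\mathcal D\setminus\mathcal D^t}|\tilde v_i-\bar v_i|\le\omega,\qquad \mathbb E\,\frac1{n_t}\sum_{j\in\mathcal D^t}|v_j(\mathcal D^t)-\bar v_j|\le\omega .$$

Record-level rules have $\omega=0$. Stability and uniformity enter only our accuracy bounds. The certificate needs neither.

## 5. Value Transfer for the Newton Update

### 5.1. The Update and Its Error Bounds

Given an objective $F$ and a point $w$, let $\gamma=\|\nabla F(w)\|$. We define $\mathrm{Step}(F,w)$ in two cases.

- **If $4\beta\gamma\le\lambda^2$**, return the Newton step $w-[\nabla^2F(w)]^{-1}\nabla F(w)$.
- **Otherwise**, put $\nu=2\sqrt{\beta\gamma}$, $H=\nabla^2F(w)+(\nu-\lambda)I$ and $J=\lceil\log_2(4\nu/\lambda)\rceil$. Return $u_J$, where $u_0=w$ and
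$$u_{j+1}=u_j-H^{-1}\big(\nabla F(u_j)+(\nu-\lambda)(u_j-w)\big).$$

Both cases use one Hessian. Our update is

$$w^t=\mathrm{Step}(F^t,w),\qquad\text{where } w\in\{w^0,w^{t-1}\}\text{ minimizes }\|\nabla F^t(w)\|.\tag{4}$$

Let $\xi\in[0,1]$ bound the average change of the weights in one round:

$$\frac1{n_s}\sum_{j\in\mathcal D^s}|v_j(\mathcal D^s)-v_j(\mathcal D^{s-1})|\le\xi\qquad\text{for all }s\le t .$$

The choice $\xi=1$ is always valid, and $\xi=0$ is valid for record-level rules.

**Theorem 1 (gradient residual).** *For every weighting rule and every request sequence, update (4) satisfies*

$$\|\nabla F^t(w^t)\|\le r_t:=\min\Big\{\frac{2Cmt}{n},\ \frac{64\beta C^2\Delta_t^2}{\lambda^2}\Big\},\qquad \Delta_t:=\min\Big\{p_t,\ \frac{2m/n+p_t\xi}{(1-p_t)^2}\Big\}.$$

*Consequently, $\|w^t-\hat w^t\|\le r_t/\lambda$.*

Bound (1) is the sum of a first-order and a second-order term, whereas $r_t$ is the minimum of two such terms. For $\xi=0$ and $k\le n/2$ we have $\Delta_t\le8m/n$, so the residual does not accumulate over rounds. It is the residual of $F^t$ rather than of $L(\cdot;\mathcal D^t)$. The next theorem shows that this change preserves the value-weighted model.

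**Theorem 2 (parameter gap).**

*(a) For all weights and requests, $\|\hat w^t-w_v^t\|\le 2Ck/(\lambda n)$.*

*(b) For uniform requests and $\omega$-stable weights,*

$$\mathbb E\|\hat w^t-w_v^t\|\le\Big(1+\min\Big\{1,\frac{\Lambda k}{\lambda n_t}\Big\}\Big)\frac{C\sqrt k}{\lambda n(1-p)^2}+\frac{4C\omega k}{\lambda n_t}.$$

*For $k\le n/2$, this is at most $8C(\sqrt k+\omega k)/(\lambda n)$.*

*(c) For all weights and requests with $k\le n/2$, the DVWU iterate (2) satisfies*

$$\|\tilde w^t-w_v^t\|\le\frac{4\beta C^2m^2t}{\lambda^3n_t^2}+\frac{2\Lambda Ck^2}{\lambda^2n_t^2}.$$

By (c), the bounds in (a) and (b) also hold for the noiseless iterate of [1], up to an additive $O(k^2/n^2)$.

### 5.2. Value Transfer with Output Perturbation

**Algorithm 1.** *Input:* $\mathcal D$, $w^0$, a weighting rule, and public parameters $C,\beta,\lambda,\xi,\epsilon,\delta$. For $t=1,2,\dots$:

1. Delete $\mathcal M^t$, compute the weights $v(\mathcal D^t)$, and form $F^t$.
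2. Compute $w^t$ by (4).
3. If $\|\nabla F^t(w^t)\|>r_t$, replace $w^t$ by $\hat w^t$.
4. Publish $w^t+b^t$, where $b^t\sim\mathcal N(0,\sigma_t^2I_d)$ and $\sigma_t=\sqrt{2\ln(1.25/\delta)}\;r_t/(\lambda\epsilon)$.

By Theorem 1, the replacement in line 3 never occurs when $\xi$ is valid. It protects the certificate when $\xi$ is only a guess.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, and let $\mathcal A$ be the learner that maps $\mathcal D^t$ to $\hat w^t+\mathcal N(0,\sigma_t^2I_d)$. For every weighting rule, Algorithm 1 is $(\epsilon,\delta)$-certified for $\mathcal A$. For uniform requests, $\omega$-stable weights and $k\le n/2$,*

$$\mathbb E\|w^t+b^t-w_v^t\|\le\frac{8C(\sqrt k+\omega k)}{\lambda n}+\Big(1+\frac{\sqrt{2d\ln(1.25/\delta)}}{\epsilon}\Big)\frac{r_t}{\lambda}.$$

*For arbitrary weights and requests, the same bound holds with first term $2Ck/(\lambda n)$.*

**Remark 1.** For fixed $C,\beta,\lambda,\epsilon,\delta$, the last term is $O(\sqrt k/n)$ when $k=O(n^{2/3}d^{-1/3})$. If $\xi=0$, it suffices that the batch size $m$ obeys this bound. Outside these ranges, one can lower $r_t$ and repeat $\mathrm{Step}$. By Lemma 2, convergence is quadratic after $O(1+\sqrt{\beta Cp}/\lambda)$ repetitions.

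**Remark 2.** A round costs one valuation, one Hessian and $O(\log(2+\beta C/\lambda^2))$ gradients on $\mathcal D^t$. Update (2) also evaluates a Hessian on $\mathcal D^t$, although the pseudocode in [1] substitutes a stored one.

For record-level rules, we can avoid the retained data altogether. Store the sums of $\nabla L_j$, $v_j\nabla L_j$, $\nabla^2L_j$ and $v_j\nabla^2L_j$ at $w^0$, and subtract the terms of each deleted point. These sums determine the plain Newton step for $F^t$ from $w^0$, using $O(d^2)$ memory. By (5) below, its residual is at most $\frac\beta2(2Cp/\lambda)^2=2\beta C^2p^2/\lambda^2$. Theorem 3 then holds with this value of $r_t$ and without line 3.

## 6. Optimality and Data Value Stability

### 6.1. Lower Bounds

The *error* of a mechanism is $\mathbb E\|W-w_v^t\|$, where $W$ is its round-$t$ release. The mechanism and its learner may use unlimited computation. Except in part (c), both may be tailored to the weighting rule.

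**Theorem 4.** *Let $\ell(w,(x,y))=-Cy\,x^\top w$ with $\|x\|\le1$ and $y=\pm1$. Let $n$ be even, let valuation be static, and put $\kappa=e^{-\epsilon}(1-2\delta)$ with $\delta<1/2$.*

*(a) For the rule $v\equiv0$, every certified mechanism has error at least $\kappa Ck/(\lambda n)$ on some dataset and request sequence.*

*(b) For every $\omega\in[0,1]$, there is a rule, $\omega$-stable on all datasets, such that under uniform requests every certified mechanism has error at least*
$$\frac\kappa4\cdot\frac{C(\sqrt k+\omega k)}{\lambda n}$$
*on some dataset.*

*(c) There are a dataset and two record-level rules with the following property. If the mechanisms for the two rules are certified for the same learner, then under uniform requests one of them has error at least $\kappa Ck/(2\lambda n)$.*

*(d) For $v\equiv0$, uniform requests and fixed $\epsilon$, every certified mechanism has error at least $(1-\delta-o(1))\,C\sqrt k/(\lambda n)$ on some dataset, as $d\to\infty$.*

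Releasing $\hat w^t$ itself is $(0,0)$-certified for the noiseless learner (3). Hence, for fixed $\epsilon$, fixed $\delta<1/2$ and $k\le n/2$, the optimal error is

$$\Theta\Big(\frac{Ck}{\lambda n}\Big)\ \text{ for arbitrary requests},\qquad \Theta\Big(\frac{C(\sqrt k+\omega k)}{\lambda n}\Big)\ \text{ for uniform requests}.$$

Part (c) shows that changing the reference learner is necessary for the second rate. For $\omega=0$ and $k/n\to0$, the leading constant in Theorem 2(b) tends to $1$. By (d), this constant is optimal in high dimension up to the factor $1-\delta$.

### 6.2. Stability of Data Values

Let $q_i(S)$ be the KNN-SV of point $i$ with $K$ neighbors, averaged over a public validation set. Distance ties are broken by a fixed order.

Let $\bar q_i$ be the average over validation points of $1/\max\{K,r\}$, where $r$ is the distance rank of $i$ in $\mathcal D$. Then $|q_i(\mathcal D)|\le\bar q_i$ [13]. The *margin* $\mu_i=|q_i(\mathcal D)|/\bar q_i$ measures how clearly point $i$ is helpful or harmful.

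**Theorem 5.** *The following hold for both static and dynamic valuation.*

*(a) Let $K\le n_t$, let $a\ge0$ be public, and put $\theta=2k/n_t$. The weights $f_a(q_i)$ are $\omega$-stable with*
$$\omega=\frac1n\sum_{i}\min\{1,\theta/\mu_i\}.$$
*If $k\le n/3$ and, for each $\mu\in[\theta,1]$, at most $A\mu n$ points have $\mu_i\le\mu$, then $\omega\le\theta(1+A\ln(1/\theta))$.*

*(b) Let $v$ be any rule and let $1\le B\le n_t$. Replace $v_j(S)$ by the average of $v_j(S')$ over all $B$-subsets $S'\subseteq S$ that contain $j$. The resulting weights are $\omega$-stable with*
$$\omega=\frac12\sqrt{\frac{Bk}{(n-B)\,n_t}}.$$

The gap in Theorem 2(b) is therefore $O(\sqrt k/n)$ in two further cases. For KNN-SV with bounded $A$, it holds when $k=O((n/\log n)^{2/3})$. For any averaged rule with $B,k\le n/2$, it holds when $k=O(n/\sqrt B)$.

**Remark 3.** In [1], $a$ is a fraction of the smallest positive value in $\mathcal D$, so it depends on points that may later be deleted. To cover that choice, run Algorithm 1 with $f_0$ and take $\bar v_i=f_0(q_i(\mathcal D))$. By the triangle inequality, $\omega$ grows by at most $\frac1n\sum_{i:\,q_i(\mathcal D)>0}a/q_i(\mathcal D)$.

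## 7. Conclusion

Keeping the influence of deleted points and hiding it with noise gives a first-order error. Transferring that influence to the retained points needs only second-order noise. Under uniform requests, the transferred model approaches the value-weighted model at the best rate that certification allows.

The results have several limitations. The square-root gap needs random requests and stable weights, and Theorem 4 shows that neither condition can simply be dropped. Our KNN-SV bound gives no gain in rate when a constant fraction of the data is deleted, and the exact average in Theorem 5(b) is costly for large $B$. As in [1], the certificate covers each release separately and does not cover the internal state. We do not treat objective perturbation or nonconvex losses. Finally, we measure closeness to the value-weighted model, whose predictive quality depends on the valuation.

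## Appendix A. Proofs

We use repeatedly that a $\lambda$-strongly convex $F$ satisfies $\lambda\|w-w'\|\le\|\nabla F(w)-\nabla F(w')\|$.

### A.1. Proof of Theorem 1

Let $\tau(c,c')$ be the total variation distance between $c/|c|$ and $c'/|c'|$.

**Lemma 1.** *For all $w$,*

$$\|\nabla F_c(w)-\nabla F_{c'}(w)\|\le2C\tau(c,c'),\qquad \|w[c]-w[c']\|\le\frac{2C\tau(c,c')}\lambda,\qquad \tau(c,c')\le\frac{\|c-c'\|_1}{\max\{|c|,|c'|\}}.$$

*If both normalized vectors give mass at least $1/n$ to every point of $\mathcal D^t$, then $\tau(c,c')\le p_t$.*

*Proof.* The regularizer cancels in $F_c-F_{c'}$, which gives the first bound. Strong convexity gives the second. For the other two claims, use

$$1-\tau(c,c')=\sum_i\min\{c_i/|c|,\ c'_i/|c'|\}.$$

With $Z=\max\{|c|,|c'|\}$, this sum is at least $\sum_i\min\{c_i,c_i'\}/Z\ge1-\|c-c'\|_1/Z$. Under the last hypothesis, it is at least $n_t/n$. ∎

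Define $\Psi(\rho)=\rho^2/2$ for $0\le\rho\le1/4$ and $\Psi(\rho)=\rho-\sqrt\rho/4$ for $\rho>1/4$. This function is nondecreasing, and $\Psi(\rho)\le\rho$.

**Lemma 2.** *Let $F$ be $\lambda$-strongly convex with $\beta$-Lipschitz Hessian, and put $\rho(w)=\beta\|\nabla F(w)\|/\lambda^2$. Then $\rho(\mathrm{Step}(F,w))\le\Psi(\rho(w))$.*

*Proof.* If $\rho(w)\le1/4$, the Newton step has length at most $\gamma/\lambda$. Taylor's formula bounds the new gradient by $\beta\gamma^2/(2\lambda^2)$, as required.

Otherwise $\nu>\lambda$. The function $G(u)=F(u)+\frac{\nu-\lambda}2\|u-w\|^2$ is $\nu$-strongly convex, with $\nabla^2G(w)=H$ and $\|\nabla G(w)\|=\gamma$. We show by induction that $\|\nabla G(u_j)\|\le2^{-j}\gamma$.

If this holds up to $j$, then $u_0,\dots,u_{j+1}$ lie within $2\gamma/\nu$ of $w$. Thus $\|\nabla^2G-H\|\le2\beta\gamma/\nu$ on the segment $[u_j,u_{j+1}]$. Since $H(u_{j+1}-u_j)=-\nabla G(u_j)$,

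$$\|\nabla G(u_{j+1})\|\le\frac{2\beta\gamma}{\nu}\cdot\frac{\|\nabla G(u_j)\|}{\nu}=\frac12\|\nabla G(u_j)\|.$$

Hence $\gamma':=\|\nabla G(u_J)\|\le\lambda\gamma/(4\nu)$. Strong convexity gives $\|u_J-w\|\le(\gamma+\gamma')/\nu$, so

$$\|\nabla F(u_J)\|\le\gamma'+\frac{\nu-\lambda}{\nu}(\gamma+\gamma')\le\Big(1-\frac\lambda{2\nu}\Big)\gamma .$$

Finally, $\lambda/(2\nu)=1/(4\sqrt{\rho(w)})$. ∎

*The first bound.* For $s\le t$ and $j\in\mathcal D^t$, we have $c_j^s/|c^s|\ge(1-p_s)/n_s=1/n$. Lemma 1 gives $\tau(c^t,c^s)\le p_t$. Taking $s=0$ and using $\nabla F^0(w^0)=0$, we obtain

$$\|\nabla F^t(w^0)\|\le2Cp_t.\tag{5}$$

Since $\Psi(\rho)\le\rho$, it follows that $\|\nabla F^t(w^t)\|\le2Cp_t$.

*The second bound.* We have

$$\|c^t-c^{t-1}\|_1\le m+n_t(m/n+p_t\xi)\le2m+np_t\xi,\qquad |c^t|\ge n(1-p_t)^2.$$

Together with the previous paragraph, this gives $\tau(c^t,c^{t-1})\le\Delta_t$. Put $\rho_t=\beta\|\nabla F^t(w^t)\|/\lambda^2$ and $\eta_t=2\beta C\Delta_t/\lambda^2$. Lemmas 1 and 2 give

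$$\rho_t\le\Psi(\rho_{t-1}+\eta_t),\qquad\rho_0=0.$$

We claim that $\Psi(16\eta^2+\eta)\le16\eta^2$ for every $\eta\ge0$.

- If $16\eta^2+\eta>1/4$, then $\Psi$ subtracts at least $\sqrt{16\eta^2}/4=\eta$.
- Otherwise $\eta\le1/8$, so the argument is at most $3\eta$ and its image is at most $9\eta^2/2$.

Since $\eta_t$ is nondecreasing, induction gives $\rho_t\le16\eta_t^2$. This is the second bound. The bound on $\|w^t-\hat w^t\|$ follows from strong convexity. ∎

### A.2. Proof of Theorem 2

We first show that $0\preceq\nabla^2L_i\preceq\Lambda I$. Let $\psi\ge0$ be the second derivative of $\ell(\cdot,z)$ along a unit-speed line. It is $\beta$-Lipschitz and its integral is at most $2C$. Therefore

$$\psi(0)^2/\beta=\int(\psi(0)-\beta|u|)_+\,du\le2C,$$

which proves the claim.

**(a)** The coefficients defining $w_v^t$ equal $1$ on $\mathcal D^t$ and sum to at most $n$. After normalization, both they and $c^t$ give mass at least $1/n$ to each point of $\mathcal D^t$. Lemma 1 applies.

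**(b)** Let $I_i$ indicate that point $i$ has been deleted by round $t$, and put $c_i=1-p\bar v_i\in[1-p,1]$. Define

$$P=\sum_i(1-I_i\bar v_i)L_i,\qquad Q=\frac1{1-p}\sum_i(1-I_i)c_iL_i,$$

with minimizers $w_P$ and $w_Q$. Both functions are $\lambda n_t$-strongly convex.

*Step 1: freezing the weights.* Lemma 1 and Definition 2 give

$$\mathbb E\|w_v^t-w_P\|\le\frac{2C}\lambda\cdot\frac{k\omega}{n_t},\qquad \mathbb E\|\hat w^t-w_Q\|\le\frac{2C}\lambda\cdot\frac{p\,n_t\omega}{(1-p)n_t}=\frac{2C\omega k}{\lambda n_t}.$$

These add up to the last term of the theorem. It remains to bound $\mathbb E\|w_P-w_Q\|$.

*Step 2: comparison with a fixed point.* Let $\bar w=w[c]$ and $g_i=\nabla L_i(\bar w)$. Neither depends on the requests. Since $\sum_ic_ig_i=0$, each $g_i$ is $\nabla\ell(\bar w,z_i)$ minus the $c$-weighted mean of these gradients. Hence $\sum_ic_i\|g_i\|^2\le nC^2$.

For a fixed $\alpha\in\mathbb R^n$, let $X(\alpha)=\sum_i(I_i-p)\alpha_ig_i$. The variance formula for sampling without replacement gives

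$$\mathbb E\|X(\alpha)\|^2\le\frac{k\,n_t}{n(n-1)}\sum_i\alpha_i^2\|g_i\|^2\le kC^2\max_i\frac{\alpha_i^2}{c_i}.\tag{6}$$

The maximum is at most $1$ for $\alpha=c$ and for $\alpha=1-\bar v$. It is at most $1/(1-p)$ for $\alpha=\bar v$.

Put $R=C\sqrt k/(\lambda n(1-p)^2)$. Direct substitution gives $\nabla P(\bar w)=-X(\bar v)$ and $\nabla Q(\bar w)=-X(c)/(1-p)$. By (6) and strong convexity,

$$\mathbb E\|w_P-\bar w\|\le R,\qquad\mathbb E\|w_Q-\bar w\|\le R.$$

Thus $\mathbb E\|w_P-w_Q\|\le2R$.

*Step 3: the leading constant.* We have

$$P-Q=\sum_iI_i(1-\bar v_i)L_i-\frac k{n_t}\sum_i(1-I_i)(1-\bar v_i)L_i.$$

Its gradient at $\bar w$ is $X(1-\bar v)/(1-p)$. Its Hessian is a difference of two matrices between $0$ and $k\Lambda I$, so it has norm at most $k\Lambda$. Since $\nabla P(w_Q)=\nabla(P-Q)(w_Q)$,

$$\lambda n_t\|w_P-w_Q\|\le\frac{\|X(1-\bar v)\|}{1-p}+k\Lambda\|w_Q-\bar w\|.$$

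Taking expectations gives $\mathbb E\|w_P-w_Q\|\le(1+\Lambda k/(\lambda n_t))R$. Together with Steps 1 and 2, this proves (b).

**(c)** Let $h_s=\tilde w^s-\tilde w^{s-1}$ and $\Gamma_s=C+\lambda\|\tilde w^s\|$. Optimality of $w^0$ gives $\Gamma_0\le2C$. By (2), $\|h_s\|\le m\Gamma_{s-1}/(\lambda n_s)$, so $\Gamma_s\le\Gamma_{s-1}n_{s-1}/n_s\le2Cn/n_s$. For $s\le t$ and $k\le n/2$, it follows that

$$\|h_s\|\le\frac{2Cmn}{\lambda n_sn_{s-1}},\qquad n_s\|h_s\|\le\frac{4Cm}\lambda,\qquad\sum_{s\le t}\|h_s\|\le\frac{2Ck}{\lambda n_t}.$$

The gradient of the value-weighted objective after round $s$ is

$$G_s=n_s\nabla L(\cdot;\mathcal D^s)+\sum_{i\in\mathcal D\setminus\mathcal D^s}(1-\tilde v_i)\nabla L_i.$$

By (2),

$$G_s(\tilde w^{s-1})=G_{s-1}(\tilde w^{s-1})-n_s\nabla^2L(\tilde w^{s-1};\mathcal D^s)h_s.$$

Apply Taylor's formula to the first part of $G_s$, and use that the second part is $k\Lambda$-Lipschitz. This gives

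$$\|G_s(\tilde w^s)-G_{s-1}(\tilde w^{s-1})\|\le\frac\beta2n_s\|h_s\|^2+k\Lambda\|h_s\|\le\Big(\frac{2\beta Cm}\lambda+k\Lambda\Big)\|h_s\|.$$

Sum over $s$, use $G_0(w^0)=0$, and divide by the strong convexity constant $\lambda n_t$. ∎

### A.3. Proof of Theorem 3

We use the Gaussian mechanism [18, Theorem A.1]. For $\epsilon\in(0,1)$, the laws $\mathcal N(u,\sigma^2I)$ and $\mathcal N(u',\sigma^2I)$ satisfy both inequalities of Definition 1 whenever $\sigma\ge\sqrt{2\ln(1.25/\delta)}\,\|u-u'\|/\epsilon$.

After line 3 of the algorithm, $\|w^t-\hat w^t\|\le r_t/\lambda$. Both $\hat w^t$ and $\sigma_t$ are determined by $\mathcal D^t$ and public parameters. Thus $\mathcal A$ is a well-defined learner, and the certificate follows. The error bounds follow from Theorem 2, the triangle inequality and $\mathbb E\|b^t\|\le\sigma_t\sqrt d$. ∎

### A.4. Proof of Theorem 4

**Lemma 3.** *If $W_1$ and $W_2$ both satisfy the inequalities of Definition 1 with respect to the same law, then for all $u_1,u_2$,*

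$$\mathbb E\|W_1-u_1\|+\mathbb E\|W_2-u_2\|\ge\kappa\|u_1-u_2\|.$$

*Proof.* Let $\varphi_0,\varphi_1,\varphi_2$ be the densities of the common law, $W_1$ and $W_2$ with respect to a dominating measure. Then $\int(\varphi_0-e^\epsilon\varphi_i)_+\le\delta$ for $i=1,2$. So $\min\{\varphi_0,e^\epsilon\varphi_1,e^\epsilon\varphi_2\}$ has integral at least $1-2\delta$, and $\int\min\{\varphi_1,\varphi_2\}\ge\kappa$. Integrate the triangle inequality against $\min\{\varphi_1,\varphi_2\}$. ∎

For the linear loss, $w[c]=\frac C\lambda\sum_ic_iy_ix_i/|c|$. In parts (a)–(c), we take $y_ix_i=\chi_ie_1$ with $\chi_i=\pm1$. Negating both $x_i$ and $y_i$ changes the label but leaves $\chi_i$ unchanged.

**(a)** For $v\equiv0$, we have $w_v^t=\frac{C}{\lambda n}\sum_i\chi_ie_1$. Fix the retained points, and let the deleted signs be all $+1$ or all $-1$. The two targets are $2Ck/(\lambda n)$ apart, and the retained sets coincide. Apply Lemma 3.

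**(c)** Take $\sum_i\chi_i=0$, and let $k_\pm$ count the deleted points of each sign. For $\omega\in[0,1]$, the weights $v^\pm_i=\omega\mathbf 1\{\chi_i=\pm1\}$ give the targets

$$\mp\frac C\lambda\cdot\frac{\omega k_\pm}{n-\omega k_\pm}\,e_1.\tag{7}$$

These are at least $C\omega k/(\lambda n)$ apart for every request sequence. Set $\omega=1$, apply Lemma 3, and average over the requests.

**(b)** First suppose $\sqrt k\ge\omega k$. Use $v\equiv0$ and independent uniform signs. Fix the requests, and let $Y$ be the sum of the deleted signs. Negating these signs preserves both the retained set and the distribution of the dataset. It moves the target by $2C|Y|/(\lambda n)$. By Lemma 3, the average error is at least $\kappa C\,\mathbb E|Y|/(\lambda n)$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{k/3}\ge\frac{\sqrt k+\omega k}4.$$

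Now suppose $\sqrt k<\omega k$. Use the rule

$$v_j(S)=\omega\,\mathbf 1\Big\{y_jx_j^\top e_1=\prod_{i\in S}y_i\Big\}.$$

It takes values in $\{0,\omega\}$, so it is $\omega$-stable with $\bar v=0$. Fix signs with $\sum_i\chi_i=0$, and draw the labels independently and uniformly. For fixed requests, flipping the label of the first deleted point preserves the retained set and the distribution of the dataset. It exchanges the two targets in (7). By Lemma 3, the average error is at least $\kappa C\omega k/(2\lambda n)$, and $\omega k/2\ge(\sqrt k+\omega k)/4$.

In both cases, average over the requests and then fix a dataset whose error is at least the average.

**(d)** Let $y_i=1$, and let the $x_i$ be independent and uniform on the unit sphere. Condition on the requests and the retained points. After a translation and a rescaling by $\lambda n/C$, the target is the sum $Y$ of the $k$ deleted vectors. The reference output is independent of $Y$.

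Fix $\eta\in(0,1)$. The variable $\|Y\|^2$ has mean $k$ and variance $2k(k-1)/d$. So $\|Y\|^2\ge(1-\eta)k$ except with probability $2/(\eta^2d)$.

On that event, $\|u-Y\|\le(1-\eta)\sqrt k$ forces $u\ne0$ and $\cos^2\angle(u,Y)\ge\eta$. For fixed $u$, the latter has probability at most $1/(\eta d)$, by rotation invariance and Markov's inequality. Thus the reference output is within $(1-\eta)\sqrt k$ of $Y$ with probability at most $3/(\eta^2d)$.

Apply Definition 1 to this ball for each dataset, and average. The average error is at least

$$(1-\eta)\Big(1-\delta-\frac{3e^\epsilon}{\eta^2d}\Big)\frac{C\sqrt k}{\lambda n}.$$

Take $\eta=d^{-1/3}$. ∎

### A.5. Proof of Theorem 5

Take $\bar v=v(\mathcal D)$. Conditioned on $i\in\mathcal D^s$, or on $i\in\mathcal M^{s+1}$, the set $\mathcal D^s$ is uniform among the $n_s$-subsets that contain $i$. It therefore suffices to show that

$$\frac1n\sum_i\max_{s\le t}\ \mathbb E\big[\,|v_i(\mathcal D^s)-v_i(\mathcal D)|\ \big|\ i\in\mathcal D^s\big]\le\omega.\tag{8}$$

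The bounds below increase with the number of deletions, so we write them for $s=t$.

**(a)** Fix a validation point, and sort a set of $N\ge K$ points by distance to it. Let $b_j\in\{0,1\}$ indicate that the point of rank $j$ has the validation label. Put $g(j)=1/\max\{K,j\}$ and $\pi_j=g(j-1)-g(j)$. Thus $\pi_j=0$ for $j\le K$, and $\pi_j=1/(j(j-1))$ for $j>K$.

By [13, Theorem 1], the Shapley values satisfy $\phi_N=b_N/N$ and $\phi_r-\phi_{r+1}=(b_r-b_{r+1})g(r)$. Summation by parts gives

$$\phi_r=b_rg(r)-\sum_{j>r}b_j\pi_j .$$

*One deletion.* Let $N>K$, delete the point of rank $r'\ne r$, and put $h=\max\{r,r'\}$. Whether $r'<r$ or $r'>r$, the value of the point that had rank $r$ changes by

$$b_h\pi_h+\sum_{j>h}b_j(\pi_j-\pi_{j-1}).$$

The coefficients are the increments of the unimodal sequence $0,\pi_h,\pi_{h+1},\dots$. So the change has absolute value at most $\pi_{\max\{h,K+1\}}$.

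Summed over $r'$, these bounds give at most $(r-1)\pi_r+1/r$ if $r>K$, and at most $(K-1)\pi_{K+1}+1/K$ if $r\le K$. Both are at most $2g(r)$. Hence deleting a uniformly random other point changes the value by at most $2g(r)/(N-1)$ in expected absolute value.

The expectation of $g$ at the new rank is

$$g(r)+\frac{(r-1)\pi_r}{N-1}\le g(r)\frac N{N-1}.$$

*Many deletions.* Condition on retaining point $i$, of initial rank $r$, and delete the other points one at a time. When $N$ points remain, $g$ at the current rank has expectation at most $g(r)n/N$. The total expected absolute change is therefore at most

$$\sum_{N=n_t+1}^n\frac{2g(r)n}{N(N-1)}=\theta g(r).$$

Averaging over validation points gives $\mathbb E[\,|q_i(\mathcal D^t)-q_i(\mathcal D)|\mid i\in\mathcal D^t]\le\theta\bar q_i$.

*From values to weights.* For $q\ne0$, we claim that

$$|f_a(q')-f_a(q)|\le\min\{1,\ |q'-q|/|q|\}.$$

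If $q'$ is zero or has the opposite sign, the right side equals $1$. If both are negative, the left side vanishes. On $(0,\infty)$, the function $f_a\le1$ is nonincreasing and $qf_a(q)$ is nondecreasing. So for positive $q$ and $q'$, the left side is at most $1-\min\{q,q'\}/\max\{q,q'\}\le|q'-q|/q$.

Thus the $i$th term of (8) is at most $\min\{1,\theta/\mu_i\}$, read as $1$ when $\mu_i=0$. Under the margin condition, $\theta\le1$ and

$$\frac1n\sum_i\min\{1,\theta/\mu_i\}=\int_0^1\frac{\#\{i:\mu_i<\theta/u\}}n\,du\le\theta+\int_\theta^1\frac{A\theta}u\,du=\theta\big(1+A\ln(1/\theta)\big).$$

**(b)** For $B=1$, the averaged rule is record-level. Let $B\ge2$, fix a point, and consider subsets of the other $N=n-1$ points, with the uniform measure on each size. Let $U_j$ map a function on $j$-subsets to its average over the $j$-subsets of each $(j+1)$-subset. This operator preserves the mean.

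The walk $U_j^*U_j$ stays in place with probability $1/(j+1)$. Otherwise it moves to a uniform neighbor in the Johnson graph $J(N,j)$. That graph has degree $j(N-j)$ and second largest eigenvalue $j(N-j)-N$ [19]. Hence $U_j$ multiplies variances by at most

$$1-\frac N{(j+1)(N-j)}=\frac{j(N-j-1)}{(j+1)(N-j)}.$$

The averaged weight on $\mathcal D^t$ is obtained by applying $U_{B-1},\dots,U_{n_t-2}$ to a $[0,1]$-valued function. Its mean is the averaged weight on $\mathcal D$. The product of the factors telescopes, so its variance is at most

$$\frac14\cdot\frac{(B-1)k}{(n_t-1)(n-B)}\le\frac{Bk}{4n_t(n-B)}.$$

The Cauchy–Schwarz inequality now gives (8). ∎
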